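\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Sy}{\mathsf{S}}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\ve}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Lem}[Thm]{Lemma.}
\newtheorem{Pro}[Thm]{Proposition.}
\newtheorem{Def}[Thm]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Thm]{Remark.}
\newtheorem{Ex}[Thm]{Example.}

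\begin{document}

\begin{center}
{\bfseries\Large Local determination of analytic convex bodies\\[1mm]
by two X-rays and by generalized conic functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that, for almost every pair of directions, an analytic plane convex body of positive curvature is locally determined by its two X-rays if and only if it has an inscribed closed polygonal path with sides alternately parallel to these directions. If there is no such path, then each neighbourhood of the body contains continuum many convex bodies with the same two X-rays. For every body in this class the second case has positive measure.
\end{abstract}

\section{Introduction}

Let $K$ be a convex body in $\RR^2$, that is, a compact convex set with interior points. Its generalized conic function $F_K$ is obtained by integrating the taxicab distance over $K$. This function was introduced by Vincze and Nagy \cite{VinNag}, and it was extended to non-homogeneous bodies by Barczy, Nagy, Nosz\'aly and Vincze \cite{BNNV}. It matters in geometric tomography because it carries exactly the same information as the two coordinate X-rays of $K$. Up to an affine map, asking when $F_K$ determines $K$ is therefore the same as asking which convex bodies are determined by two X-rays. This is Problem 1.1 in Gardner's monograph \cite{Gar}, see also the survey \cite{VinNagSur}.

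Lorentz \cite{Lor} solved the corresponding problem for measurable sets. For convex bodies, four suitable directions always suffice by Gardner and McMullen \cite{GarMcM}, but little is known about two. Vol\v{c}i\v{c} and Zamfirescu \cite{VolZam} showed that a convex body which is typical in the sense of Baire category is determined by two given X-rays. Vincze and Nagy \cite[Theorem 5]{VinNagHV} rephrased determination as lower semicontinuity of the inverse of $K\mapsto F_K$. The classical examples of non-uniqueness, see Giering \cite{Gie} and \cite[Chapter 1]{Gar}, use a reflection, or an exchange of small pieces along an inscribed closed polygonal path whose sides are parallel to the two directions. One might thus expect non-uniqueness to be exceptional, and closed paths to be its source.

For analytic bodies we show that the opposite is true. For almost every pair of directions, an inscribed closed path makes $K$ isolated among the convex bodies having its X-rays, while in the absence of such a path there are continuum many such bodies arbitrarily close to $K$, see Theorem \ref{Thm_main}. In particular, \emph{every} analytic convex body of positive curvature fails to be determined by its X-rays for a set of pairs of directions of positive measure. This settles the local form of Gardner's problem for these bodies, up to a null set of directions. The problem in its full generality remains open, see Remark \ref{Rem_scope}.

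In Section \ref{Section_polygons} we state the result and prove its uniqueness part. We use the circle map obtained by following chords in the two directions alternately. John \cite{Joh} introduced this map for the Dirichlet problem of the wave equation, and it is now called the chess billiard, see Dyatlov, Wang and Zworski \cite{DWZ}.

In Section \ref{Section_Newton} we construct convex bodies with a prescribed conic function by a Newton type algorithm with small divisors, see Theorem \ref{Thm_twin}. The general method is that of KAM theory, and our Lemma \ref{Lem_straight} is a variant of Arnold's linearization theorem \cite{Arn}. (Diophantine conditions also occur in a different problem of geometric tomography, see Haddad and Ryabogin \cite{HadRya}.) Two ingredients are specific to the present problem. The first is an explicit second solution of the averaged equations near each rational rotation number $p/q$ with $q$ even. The second is a pair of norms in which the algorithm converges at a distance of order $1/(q^2\log q)$ from $p/q$. Almost every number comes this close to infinitely many such fractions, which would be false for $1/(q^2\log^2q)$. In Section \ref{Section_ae} we use this to finish the proof.

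\section{Generalized conic functions and inscribed polygons}\label{Section_polygons}

We write $H$ for the Hausdorff distance. The measure of a subset of $\RR$ means its outer Lebesgue measure. The X-ray of a convex body $K$ in a given direction assigns to each line of that direction the length of its intersection with $K$. The lengths of the vertical chord with abscissa $x$ and of the horizontal chord with ordinate $y$ are denoted by $Y_K(x)$ and $X_K(y)$.

\begin{Def}{\bf (Vincze and Nagy \cite{VinNag}, \cite[Definition 2]{VinNagHV})}
The generalized conic function of $K$ is
\[
F_K(x,y):=\int_K\big(|x-a|+|y-b|\big)\,\dd a\,\dd b,\qquad (x,y)\in\RR^2.
\]
\end{Def}

We have $F_K(x,y)=\int|x-a|Y_K(a)\,\dd a+\int|y-b|X_K(b)\,\dd b$. Differentiating twice shows that $F_K=F_L$ if and only if $K$ and $L$ have the same coordinate X-rays, see \cite{VinNag,BNNV}.

\begin{Def}
We say that $K$ is locally determined by its X-rays in the directions $v_1,v_2$ if, for some $\ve>0$, no convex body $L\neq K$ with $H(K,L)<\ve$ has the same X-rays in these directions.
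\end{Def}

We will work under the condition
\[
\mathbf{(C.1)}\qquad \text{$\partial K$ is a real analytic curve with everywhere positive curvature.}
\]
For non-parallel directions $v_1,v_2$, let $\sigma_i:\partial K\to\partial K$ exchange the endpoints of each chord parallel to $v_i$. This is an analytic involution, whose two fixed points are the points with tangent parallel to $v_i$. The map $T:=\sigma_2\circ\sigma_1$ preserves orientation, has no fixed point, and satisfies
\begin{equation}\label{reverse}
\sigma_i\circ T\circ\sigma_i=T^{-1},\qquad i=1,2.
\end{equation}
Orient $\partial K$ counterclockwise and write the rotation number of $T$ as $\alpha/\pi$ with $\alpha\in(0,\pi)$. We call $\alpha$ the \emph{rotation angle}. Two further conditions will be used:
\begin{align*}
&\mathbf{(C.2)}\qquad \text{$T$ has a periodic point, i.e., $\alpha/\pi$ is rational,}\\
&\mathbf{(C.3)}\qquad \text{$(T^m)'(P)\neq1$ whenever $m\in\NN$ and $T^m(P)=P$.}
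\end{align*}
Condition (C.2) says that a closed polygonal path with sides alternately parallel to $v_1$ and $v_2$ is inscribed in $K$. The path may cross itself, and it may have a side of length zero at a point of tangency. Together, (C.2) and (C.3) are the Morse--Smale conditions of \cite{DWZ}.

The next theorem is our main result.

\begin{Thm}\label{Thm_main}
Suppose that Condition (C.1) holds, and fix a direction $v_1$. Then the following are true for almost every direction $v_2$.
\begin{enumerate}
\item[\rm(i)] If Condition (C.2) holds, then $K$ is locally determined by its X-rays in the directions $v_1,v_2$.
\item[\rm(ii)] If Condition (C.2) fails, then every neighbourhood of $K$ contains continuum many convex bodies with the same X-rays as $K$ in the directions $v_1,v_2$. Infinitely many of them satisfy Condition (C.1).
\end{enumerate}
Moreover, the directions $v_2$ for which Condition (C.2) fails form a set of positive measure.
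\end{Thm}

\begin{Ex}
(i) For a disc, $T$ is the rotation by twice the angle between $v_1$ and $v_2$. Hence, for almost every angle, a disc shares its two X-rays with continuum many convex bodies. Equivalently, for almost every $\alpha\in(0,\pi)$, continuum many convex bodies have the conic function of the ellipse $x^2-2xy\cos\alpha+y^2\leq\sin^2\alpha$.

\noindent(ii) Suppose that an axis-parallel rectangle is inscribed in $K$, and that the slopes of $\partial K$ at its consecutive vertices satisfy $m_1m_3\neq m_2m_4$. For the coordinate directions the vertices are fixed by $T^2$, with derivative $(m_1m_3/(m_2m_4))^{\pm1}\neq1$. Hence Condition (C.2) persists for an interval of directions $v_2$, and both cases of Theorem \ref{Thm_main} have positive measure.
\end{Ex}

\begin{Rem}\label{Rem_scope}
Part (i) does not exclude distant bodies with the same X-rays. For instance, a body symmetric about the origin always has the same coordinate X-rays as its mirror image in a coordinate axis. We do not classify such distant bodies. Nor do we decide whether a prescribed direction with irrational rotation number belongs to the exceptional null set.
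\proofend
\end{Rem}

Part (i) will be deduced from the following theorem.

\begin{Thm}\label{Thm_rational}
Suppose that Conditions (C.1)--(C.3) hold. Then $K$ is locally determined by its X-rays in the directions $v_1,v_2$.
\end{Thm}

\noindent{\bf Proof.}
We may assume that $v_1$ is vertical and $v_2$ is horizontal. The set $\Sigma$ of periodic points of $T$ is finite and invariant under $\sigma_1,\sigma_2$, and every orbit of $T$ approaches $\Sigma$ in both time directions. No point $P\in\Sigma$ is fixed by $\sigma_1$ or $\sigma_2$, since otherwise \eqref{reverse} would give $(T^m)'(P)=1$, where $m$ is the period. Let $L$ be a convex body with the same X-rays as $K$ and with $H(K,L)$ sufficiently small.

First we show that $\partial L$ contains a neighbourhood $\mathcal N$ of $\Sigma$ in $\partial K$ which does not depend on $L$. Near a point $P\in\Sigma$, extend $\sigma_1$ and $\sigma_2$ to the plane by
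\[
(x,y)\mapsto(x,y\mp Y_K(x)),\qquad (x,y)\mapsto(x\mp X_K(y),y),
\]
with the minus sign if $P$ is the upper, respectively the right, endpoint of its chord. These maps have Jacobian $1$. They map $\partial L$ into $\partial L$, because $L$ has the same chord lengths and contains fixed small discs about the midpoints of the two chords of $K$ through $P$. By composition we get an area-preserving extension $\widehat T$ of $T^m$ or $T^{-m}$ near $P$. We choose the one whose derivative along $\partial K$ at $P$ is $\lambda<1$.

Write $\partial K$ near $P=(x_P,y_P)$ as a graph $y=y_K(x)$, and use the coordinates $s=x-x_P$, $n=y-y_K(x)$. Then $\widehat T$ preserves $\{n=0\}$, and its derivative at $P$ is triangular with diagonal entries $\lambda,1/\lambda$. So there are $\lambda_1<1$, $C\geq1$ and a small square $B=\{|s|,|n|\leq\ve\}$ such that the image $(s_1,n_1)$ of $(s,n)\in B$ satisfies
\[
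|s_1|\leq\lambda_1|s|+C|n|,\qquad |n_1|\geq|n|/\lambda_1.
\]
If $H(K,L)$ is small, then $C|n|\leq(1-\lambda_1)\ve$ on $\partial L\cap(B\cup\widehat T(B))$. By the first inequality $\widehat T$ maps $\partial L\cap B$ into itself, and iterating the second gives $n=0$ on this set. Each segment $\{s\}\times[-\ve,\ve]$ of $B$ meets $\partial L$, so $\partial K\cap B\subset\partial L$.

Now let $P_0\in\partial K$ be arbitrary, and define $(P_j)_{j\in\ZZ}$ by $P_{j+1}=\sigma_1(P_j)$ for even $j$ and $P_{j+1}=\sigma_2(P_j)$ for odd $j$. If $P_{j+1}=P_j$, then the sequence is symmetric about $j+1/2$. Two such indices would make it periodic, and a fixed point of some $\sigma_i$ would lie in $\Sigma$. Hence, in at least one time direction, $P_0$ is joined to the interior of $\mathcal N$ by a finite chain of chords of positive length. By continuity and compactness there is $\ell>0$ such that every point of $\partial K$ is joined to $\mathcal N$ by a finite chain of vertical and horizontal chords of length at least $\ell$.

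If $H(K,L)$ is small, then the midpoints of all these chords are interior points of $L$. If one endpoint of such a chord lies on $\partial L$, then so does the other, by the equality of the X-rays. Thus $\partial K\subset\partial L$, and $L=K$.
\proofend

\section{A Newton type algorithm for bodies with a prescribed conic function}\label{Section_Newton}

In this section $v_1$ is vertical and $v_2$ is horizontal. Functions of $\theta$ are real analytic and $2\pi$-periodic, and circle diffeomorphisms are increasing maps of the form $\id+u$ with such a function $u$.

\begin{Def}\label{Def_regular}
Let $\Lambda$ be a subset of a compact subinterval of $(0,\pi)$. A regular family $(K_\alpha)_{\alpha\in\Lambda}$ consists of the convex bodies bounded by curves
\begin{equation}\label{normalform}
\theta\mapsto\big(f_\alpha(\theta),\,g_\alpha(\theta-\alpha)\big),
\end{equation}
where $f_\alpha,g_\alpha$ are even and satisfy the following assumptions.
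\begin{enumerate}
\item[\bf(A.1)] They extend to bounded holomorphic functions on a fixed strip about $\RR$, and they depend on $\alpha$ in a Lipschitz way in the supremum norm of this strip.
\item[\bf(A.2)] The functions $-f_\alpha'/\sin$, $-g_\alpha'/\sin$ and the signed curvature of \eqref{normalform} are bounded below on $\RR$ by a positive constant independent of $\alpha$.
\end{enumerate}
\end{Def}

A curve satisfying (A.2) is automatically convex, since it has positive curvature and only two vertical tangents. We omit the index $\alpha$ from $f$ and $g$. In the parameter $\theta$ we have $\sigma_1(\theta)=-\theta$ and $\sigma_2(\theta)=2\alpha-\theta$. Thus $K_\alpha$ has rotation angle $\alpha$, and for $\theta\in[0,\pi]$,
\begin{equation}\label{chords}
Y_{K_\alpha}(f(\theta))=g(\theta-\alpha)-g(\theta+\alpha),\qquad
X_{K_\alpha}(g(\theta))=f(\theta-\alpha)-f(\theta+\alpha).
\end{equation}

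\begin{Thm}\label{Thm_twin}
For every regular family there are $\kappa\in(0,1)$ and $q_0,C>0$ with the following property. Let $q\geq q_0$ be even, let $p$ be coprime to $q$, and put
\[
\omega:=\frac{\pi p}{q},\qquad \mu:=\frac{\kappa}{q^2\log q},\qquad J_{p/q}:=[\omega+\mu,\omega+2\mu].
\]
Then there are a set $A_{p/q}\subset\Lambda\cap J_{p/q}$, a bi-Lipschitz map $\beta:A_{p/q}\to(0,\pi)$ and a regular family $(L_b)_{b\in\beta(A_{p/q})}$ such that $(\Lambda\cap J_{p/q})\setminus A_{p/q}$ has measure at most $\mu/2$, and
\[
F_{L_{\beta(\alpha)}}=F_{K_\alpha},\qquad 0<H(L_{\beta(\alpha)},K_\alpha)\leq C/q,\qquad \alpha\in A_{p/q}.
\]
\end{Thm}

The proof occupies the rest of this section. The rotation angle $\beta(\alpha)$ of the new body will be close to $2\omega-\alpha$, the mirror image of $\alpha$ in $\omega$. We may assume that $\Lambda\cap J_{p/q}\neq\emptyset$. Constants $C,c>0$ depend only on the family. We will choose $\kappa$ small, and then $q_0$ so large that $1/q$ and $e^{-cq}$ are at most $\kappa$. Note that $p$ is odd and $q^2\mu\leq\kappa$.

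\subsection{Norms and small divisors}

All objects depend on a parameter $\alpha\in A\subset\Lambda\cap J_{p/q}$, and the set $A$ shrinks during the construction. For $b:A\to\CC$ put $|b|_*:=\sup|b|+\mu\Lip(b)$. This norm is submultiplicative. For $u=\sum_ku_ke^{ik\theta}$ and a \emph{width} $r\in(0,1]$ put
\[
\|u\|_r:=\sum_{k\in\ZZ}|u_k|_*e^{r|k|/q},\qquad [u]_r:=\sup_{k\in\ZZ}|u_k|_*e^{r|k|/q}.
\]
By (A.1) and (A.2), the Fourier coefficients of $f$, $g$, $(f'/\sin)^{\pm1}$ and $(g'/\sin)^{\pm1}$ have $|\cdot|_*$-norm at most $Ce^{-c|k|}$.

\begin{Lem}\label{Lem_norms}
Let $0<\delta<r\leq1$.
\begin{enumerate}
\item[\rm(i)] $[u]_r\leq\|u\|_r$, \ $\|uw\|_r\leq\|u\|_r\|w\|_r$, \ $[uw]_r\leq\|u\|_r[w]_r$, \ and $\|u\|_{r-\delta}\leq Cq\delta^{-1}[u]_r$.
\item[\rm(ii)] For either norm, from width $r$ to width $r-\delta$, differentiation has operator norm at most $q/\delta$, and translation by a real $b$ with $\Lip(b)\leq2$ has operator norm at most $C/\delta$.
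\item[\rm(iii)] If $\|a\|_{r-\delta}\leq\delta/(2q)$, then $\|u\circ(\id+a)\|_{r-\delta}\leq\|u\|_r$ and $[u\circ(\id+a)]_{r-\delta}\leq2[u]_r$. If $\|a\|_r\leq\delta/(4q)$, then $\id+a$ has an inverse $\id+a^*$ with $\|a^*\|_{r-\delta}\leq\|a\|_r$.
\item[\rm(iv)] If $u(0)=u(\pi)=0$, then $[u/\sin]_r\leq2\|u\|_r$ and $\|u/\sin\|_r\leq2\|u'\|_r$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
Parts (i) and (ii) follow from the definitions and $|e^{ikb}|_*\leq1+2|k|\mu$. For (iii) use $\|e^{ika}\|\leq e^{|k|\|a\|}$ for the first norm. For the second use the Taylor series together with $[u^{(n)}]_{r-\delta}\leq n!(q/\delta)^n[u]_r$. The function $a^*$ is the fixed point of $w\mapsto-a\circ(\id+w)$, which maps the ball $\|w\|_{r-\delta}\leq\|a\|_r$ into itself with Lipschitz constant at most $\|a'\|_{r-\delta/2}\leq1/2$. For (iv), the $k$-th coefficient of $u/\sin$ is $2i(u_{k+1}+u_{k+3}+\cdots)$ if $k\geq0$, and $-2i(u_{k-1}+u_{k-3}+\cdots)$ if $k\leq0$.
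\proofend

\noindent{\bf Convention.} In each lemma below, numbers $0<\delta\leq r/2$ are given. We write $X\lesssim Y$ for $X\leq C\delta^{-C}Y$. We call $X$ \emph{small} if $X\leq\delta^C/C$ with a sufficiently large $C$. Each single step uses Lemma \ref{Lem_norms} a bounded number of times, each time with a fixed fraction of $\delta$ in place of $\delta$. Thus all widths stay between $r-\delta$ and $r$, and we omit them. For instance, if $q\|a\|$ is small, then $u\circ(\id+a)-u=a\int_0^1u'\circ(\id+\tau a)\,\dd\tau$ gives
\begin{equation}\label{difference}
\|u\circ(\id+a)-u\|\lesssim q\|a\|\|u\|,\qquad
[u\circ(\id+a)-u]\lesssim q\min\big\{\|a\|[u],\,[a]\|u\|\big\}.
\end{equation}

We call $\beta:A\to\RR$ \emph{admissible} if $|\beta-(2\omega-\alpha)|_*\leq\mu/2$. In this case $|\beta-\omega|\leq3\mu$, the difference quotients of $\beta$ have modulus between $1/2$ and $2$, and
\begin{equation}\label{phase}
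|e^{ijq\beta}-(-1)^j|_*\leq5|j|q\mu\leq5|j|\kappa,\qquad j\in\ZZ.
\end{equation}
Put $\Sy_bu(\theta):=u(b+\theta)+u(b-\theta)$. For even functions $R_1,R_2$ put
\[
D_r(R_1,R_2):=\kappa\big([R_1]_r+[R_2]_r\big)+\sup_{j\in\ZZ}|R_{2,jq}-(-1)^jR_{1,jq}|_*\,e^{r|j|}.
\]

\begin{Lem}\label{Lem_linear}
Let $\beta$ be admissible, and let $R_1,R_2$ be even functions with equal means. After removing from $A$ a set of measure at most $C\delta\mu$, there is a function $\psi$ with
\[
\Sy_0\psi=R_1,\qquad \Sy_\beta\psi=R_2,\qquad \|\psi\|_{r-\delta}\lesssim\frac{D_r(R_1,R_2)}{q\mu}.
\]
\end{Lem}

\noindent{\bf Proof.}
The equations are solved by
\begin{equation}\label{solution}
\psi_0=\frac{R_{1,0}}2,\qquad \psi_k=\frac{R_{2,k}-e^{-ik\beta}R_{1,k}}{2i\sin k\beta},\quad k\neq0.
\end{equation}
Since $\psi_{-k}=\overline{\psi_k}$, it is enough to consider $k\geq1$. Let $m_k:=\dist(kp,q\ZZ)$ and $I_j:=\{k\geq1:jq\leq k<(j+1)q\}$, $j\geq0$. Call $k$ \emph{resonant} if $m_k<2kq\mu$.

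If $k$ is not resonant, then $\dist(k\beta,\pi\ZZ)\geq\pi m_k/q-3k\mu\geq\pi m_k/(2q)$. Hence $|\sin k\beta|\geq m_k/q$ and
\[
|1/\sin k\beta|_*\leq q/m_k+2k\mu(q/m_k)^2\leq2q/m_k.
\]
As $p$ and $q$ are coprime, the sum of these bounds over one block $I_j$ is at most $Cq\log q$.

If $k\in I_j$ is resonant, then $m_k<2(j+1)q^2\mu\leq j+1$. So $j\geq1$, and $I_j$ contains at most $3j$ resonant numbers. For each of them remove the parameters with $|\sin k\beta|<\delta q\mu j^{-3}$. Since $\beta$ is bi-Lipschitz with values in an interval of length $6\mu$, these have measure at most
\[
C(1+k\mu)\,\delta q\mu j^{-3}/k\leq C\delta\mu j^{-3}.
\]
The total measure removed is at most $C\delta\mu$. On the remaining set,
\[
|1/\sin k\beta|_*\leq C\delta^{-2}j^7/(q\mu)\qquad\text{for resonant }k\in I_j.
\]
If such a $k$ is not a multiple of $q$, then $1\leq m_k<4jq^2\mu$, i.e., $1/(q\mu)<4jq$. Consequently
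\[
\sum_{k\in I_j,\ k\neq jq}|1/\sin k\beta|_*\leq C\delta^{-2}(j+1)^9q\log q=C\delta^{-2}(j+1)^9\frac{\kappa}{q\mu}.
\]
For $k\in I_j$ the numerator in \eqref{solution} has norm at most $C(j+1)([R_1]_r+[R_2]_r)e^{-rk/q}$. For $k=jq$, by \eqref{phase}, it has norm at most $CjD_r(R_1,R_2)e^{-rj}$. Also $|\psi_0|_*\leq[R_1]_r\leq D_r(R_1,R_2)/(q\mu)$. Therefore
\[
\|\psi\|_{r-\delta}\leq C\delta^{-2}\,\frac{D_r(R_1,R_2)}{q\mu}\sum_{j\geq0}(j+1)^{10}e^{-\delta j},
\]
which proves the assertion.
\proofend

\subsection{The two steps of the algorithm}

A \emph{triple} $(\xi,\eta,\chi)$ consists of three circle diffeomorphisms, of which $\xi$ and $\eta$ are odd. With $\tf:=f\circ\xi$ and $\tg:=g\circ\eta$, its \emph{curve} is $\theta\mapsto(\tf(\theta),\tg(\chi(\theta)))$, and its \emph{errors} are
\begin{align*}
R_1(\theta)&:=\tf'(\theta)\big\{\tg(\chi(\theta))-\tg(\chi(-\theta))-g(\xi(\theta)-\alpha)+g(\xi(\theta)+\alpha)\big\},\\
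R_2(\theta)&:=\tg'(\theta)\big\{\tf(\chi^{-1}(-\theta))-\tf(\chi^{-1}(\theta))-f(\eta(\theta)-\alpha)+f(\eta(\theta)+\alpha)\big\}.
\end{align*}
By \eqref{chords}, the braces compare the chords of the curve with those of $K_\alpha$. The errors are even and vanish at $0$ and $\pi$. They have equal means, since substitution and integration by parts give
\[
\int_0^{2\pi}R_i=2\int_0^{2\pi}\tf'\cdot(\tg\circ\chi)-2\int_0^{2\pi}f'(\theta)g(\theta-\alpha)\,\dd\theta,\qquad i=1,2.
\]
If $U,W$ are odd circle diffeomorphisms, then the triple $(\xi\circ U,\eta\circ W,W^{-1}\circ\chi\circ U)$ has the same curve up to parametrization, and its errors are
\begin{equation}\label{transform}
U'\cdot(R_1\circ U),\qquad W'\cdot(R_2\circ W).
\end{equation}

We call a triple \emph{standard} at width $r$ if $\chi=\id-\beta$ is a rotation with $|\beta-\omega|\leq3\mu$ and $\Lip(\beta)\leq2$, and if $\|\xi'-1\|_r,\|\eta'-1\|_r\leq c_0$. Here $c_0>0$ is a sufficiently small constant depending only on the family. With $a:=\xi-\id$ we have $\|a\|_r\leq c_0$ and
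\[
\frac{\tf'}{\sin}=\Big(\frac{f'}{\sin}\circ\xi\Big)\,\xi'\,
\Big(\cos a+\cos\theta\,\frac{\sin a}{a}\,\frac{a}{\sin\theta}\Big).
\]
By Lemma \ref{Lem_norms}(iv), the last factor differs from $1$ by at most $Cc_0$ in $\|\cdot\|_r$. The same argument applies to $\tg$. Hence the curve $x(\theta):=\tf(\theta)$, $y(\theta):=\tg(\theta-\beta)$ of a standard triple satisfies
\begin{equation}\label{units}
x'=\Gamma_1\sin\theta,\qquad y'=\Gamma_2\sin(\theta-\beta),\qquad
\|\Gamma_i^{\pm1}\|\lesssim1,\qquad c\leq-\Gamma_i\leq C\ \text{ on }\RR.
\end{equation}
In particular, its speed lies between two positive constants.

The first step of the algorithm moves the curve.

\begin{Lem}\label{Lem_move}
Let $(\xi,\eta,\id-\beta)$ be standard at width $r$, with curve $(x,y)$ and errors $R_1,R_2$. Let $\ve\leq1$ be such that $\ve\kappa$ is small, and let $d$ satisfy $[d]+\|x'y'd\|\lesssim\ve\mu$. Then the errors $R_1^+,R_2^+$ of $(\xi,\eta,\id-\beta+d)$ satisfy
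\[
[R_1^+-R_1-\Sy_0(x'y'd)]+[R_2^+-R_2-\Sy_\beta(x'y'd)]\lesssim\ve^2q\mu^2.
\]
For each real $\theta$, the point of the curve moves by $\lesssim\ve q\mu$, and the curvature $\varrho$ changes by $\lesssim\ve q^2\mu(1+|\varrho|)$.
\end{Lem}

\noindent{\bf Proof.}
We have $\|d\|\lesssim\ve q\mu$, so $q\|d\|$ is small. Write $(\id+d)^{-1}=\id+d^*$. From $d^*=-d\circ(\id+d^*)$ we get
\begin{equation}\label{inverse}
d^*=-\frac d{1+z},\qquad z:=\int_0^1d'\circ(\id+\tau d^*)\,\dd\tau,\qquad
[z]\lesssim\ve q\mu,\qquad\|z\|\lesssim\ve q^2\mu.
\end{equation}
Thus $\|z\|\leq1/2$, and $d^*$ satisfies the same bounds as $d$. Put $Z:=y\circ(\id+d)-y$ and $Z^*:=x\circ(\id+d^*)-x$. Since $x'$ is odd and $\tg'(\theta)=y'(\beta+\theta)=-y'(\beta-\theta)$, we have the exact formulas
\begin{equation}\label{exact}
R_1^+=R_1+\Sy_0(x'Z),\qquad R_2^+=R_2-\Sy_\beta(y'Z^*).
\end{equation}
By \eqref{units},
\begin{align*}
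x'Z-x'y'd={}&x'd\int_0^1\big(\sin(\theta-\beta+\tau d)-\sin(\theta-\beta)\big)\,\Gamma_2(\theta+\tau d)\,\dd\tau\\
&+\frac{x'y'd}{\Gamma_2}\int_0^1\big(\Gamma_2(\theta+\tau d)-\Gamma_2(\theta)\big)\,\dd\tau.
\end{align*}
In the norm $[\cdot]$, the first term is $\lesssim[d]\|d\|$, and by \eqref{difference} the second is $\lesssim\|x'y'd\|\,q[d]$. Hence $[x'Z-x'y'd]\lesssim\ve^2q\mu^2$. Exchanging $x$ and $y$ gives the same bound for $y'Z^*-x'y'd^*$. It also holds for $x'y'(d^*+d)=x'y'd\cdot z/(1+z)$. This proves the first assertion.

Next, $\|Z\|\lesssim\ve q\mu$. Moreover $\|x'Z\|\lesssim\ve\mu+\ve^2q^2\mu^2$, so $\zeta:=Z\sin\theta$ satisfies $\|\zeta\|\lesssim\ve\mu$. Consequently both $Z'$ and
\[
x'Z''-x''Z'=\Gamma_1(\zeta''-3Z'\cos\theta+\zeta)-\Gamma_1'(\zeta'-Z\cos\theta)
\]
are $\lesssim\ve q^2\mu$ on $\RR$. The new curve is $(x,y+Z)$, and the second assertion follows from the formula $\varrho=(x'y''-x''y')(x'^2+y'^2)^{-3/2}$.
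\proofend

The second step changes the parametrization so that $\chi$ becomes a rotation again. Recall that $d_0$ is the mean of $d$, and put
\[
\langle d\rangle_r:=\kappa[d]_r+\sup_{j\neq0}|d_{jq}+d_{-jq}|_*\,e^{r|j|}\ \leq\ 3[d]_r.
\]

\begin{Lem}\label{Lem_straight}
Let $\chi=\id-\beta+d$, where $|\beta-d_0-(2\omega-\alpha)|_*\leq\mu/4$, $[d]_r\leq C\mu$, and $\langle d\rangle_r\leq\ve\mu$ with $\ve$ small. After removing from $A$ a set of measure at most $C\delta\mu$, there are odd circle diffeomorphisms $U,W$ and $\beta^+:A\to\RR$ such that $W^{-1}\circ\chi\circ U=\id-\beta^+$ and
\[
q\|U-\id\|_{r-\delta}+q\|W-\id\|_{r-\delta}+\mu^{-1}|\beta^+-(\beta-d_0)|_*\lesssim\ve.
\]
\end{Lem}

\noindent{\bf Proof.}
Absorbing $d_0$ into $\beta$, we may assume that $d_0=0$. By \eqref{phase}, $D(0,\Sy_\beta d)\lesssim\ve\mu$. Lemma \ref{Lem_linear} gives $u$ with $\Sy_0u=0$, $\Sy_\beta u=-\Sy_\beta d$ and $q\|u\|\lesssim\ve$. Thus $u$ and $w:=(u+d)(\cdot+\beta)$ are odd. Since $q\|d\|\lesssim q^2\ve\mu/\kappa\leq\ve$, also $q\|w\|\lesssim\ve$.

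Let $U_1:=\id+u$, $W_1:=\id+w$ and $E:=d\circ U_1-d$. Then $\chi(U_1(\theta))=W_1(\theta-\beta)+E(\theta)$, and $[E]\lesssim\ve[d]$ by \eqref{difference}. Hence $W_1^{-1}\circ\chi\circ U_1=\id-\beta+\tilde d$, where
\[
\tilde d(\theta)=E(\theta)\int_0^1(W_1^{-1})'\big(W_1(\theta-\beta)+\tau E(\theta)\big)\,\dd\tau,
\qquad[\tilde d]\lesssim\ve[d].
\]
We absorb the mean of $\tilde d$ into $\beta$ and repeat, using $\delta_m:=2^{-m-1}\delta$ in place of $\delta$ in the $m$-th step. Put $\ve_1:=\ve$. For $m\geq2$, the remainder entering the $m$-th step has $[\cdot]$-norm at most $\ve_m\mu/3$, where
\[
\ve_2=C\delta_1^{-C}\ve,\qquad \ve_{m+1}=C\delta_m^{-C}\ve_m^2,\quad m\geq2.
\]
As $\ve$ is small, this sequence decays doubly exponentially and $\sum_m\delta_m^{-C}\ve_m\lesssim\ve$. So all angles remain admissible, all steps are defined, and the total measure removed is at most $C\delta\mu$. By Lemma \ref{Lem_norms}(iii), $\|U_1\circ\dots\circ U_m-\id\|\leq\sum_{l\leq m}\|U_l-\id\|\lesssim\ve/q$, and by \eqref{difference} these compositions converge at width $r-\delta$. The same holds for $W_1\circ\dots\circ W_m$. The limits have the required properties.
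\proofend

\subsection{The initial curve}

The triple $(\id,\id,\id-\alpha)$ describes $K_\alpha$ and has zero errors. We need an approximate solution on the other side of $\omega$. Put
\[
\nu:=\alpha-\omega,\qquad x:=f,\qquad y:=g(\cdot-\alpha),\qquad \bar y:=g(\cdot-\omega),
\]
so that $|\nu|_*\leq3\mu$. Let $\Pi$ be the average over the translations by multiples of $2\pi/q$. It keeps exactly the Fourier coefficients with index in $q\ZZ$.

By (A.2), the real poles of $1/(x'\bar y')$ are simple. The residues $\rho_0,\rho_\pi$ at $0,\pi$ are negative, and the residues $\rho_\omega,\rho_{\omega+\pi}$ at $\omega,\omega+\pi$ are positive. Write
\[
\frac1{x'\bar y'}=\sum_{s\in\{0,\pi,\omega,\omega+\pi\}}\frac{\rho_s}2\cot\frac{\theta-s}2+h.
\]
By the maximum principle, $h$ is bounded and Lipschitz in $\alpha$ on a strip independent of $p/q$. Hence $\|\Pi h-h_0\|_1\leq Ce^{-cq}$. We have $\Pi\cot\frac{\theta-s}2=\cot\frac{q(\theta-s)}2$. Since $q$ is even and $p$ is odd, it follows that
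\begin{equation}\label{average}
\Pi\frac1{x'\bar y'}=-a\cot\frac{q\theta}2-b\tan\frac{q\theta}2+\Pi h,\qquad
a:=-\frac{\rho_0+\rho_\pi}2,\quad b:=\frac{\rho_\omega+\rho_{\omega+\pi}}2.
\end{equation}
Here $c\leq a,b\leq C$, and $a,b$ have Lipschitz constants at most $C$. Because $a$ and $b$ have the same sign, the odd $2\pi$-periodic function
\[
\Phi(s):=\frac{-2}{a\cot(s/2)+b\tan(s/2)}=\frac{-2\sin s}{a+b+(a-b)\cos s}
\]
is holomorphic, bounded and Lipschitz in $\alpha$ on a strip $|\operatorname{Im}s|\leq2r_0$, where $r_0\in(0,1]$ depends only on the family. Define
\begin{equation}\label{ansatz}
\phi(\theta):=\nu\Phi(q\theta),\qquad d:=\frac{\phi}{x'\bar y'}.
\end{equation}
Then $\|\phi\|_{r_0}\leq C\mu$ and $\Sy_0\phi=\Sy_\omega\phi=0$. In particular $\phi$ vanishes at the four poles. We will use the identity
\begin{equation}\label{partial}
\frac1{\sin\theta\,\sin(\theta-\beta)}=\frac{\cot(\theta-\beta)-\cot\theta}{\sin\beta}.
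\end{equation}
With $\beta=\omega$, this and Lemma \ref{Lem_norms}(iv) give $[d]_{r_0}\leq C\mu$. By \eqref{average}, $\Pi d=2\nu+\phi\,\Pi h$. As $\phi$ is odd,
\begin{equation}\label{key}
\|\Sy_0\Pi d-4\nu\|_{r_0}\leq C\mu e^{-cq}.
\end{equation}

\begin{Lem}\label{Lem_start}
Let $r=r_0$, let $\kappa$ be small, and let $d$ be given by \eqref{ansatz}. After removing from $A$ a set of measure at most $C\delta\mu$, the curve of $(\id,\id,\id-\alpha+d)$ is, up to parametrization, the curve of a triple $(\xi,\eta,\id-\beta)$ whose errors $R_1,R_2$ satisfy $D_{r-\delta}(R_1,R_2)\lesssim\kappa q\mu^2$, and for which
\[
\|\xi'-1\|_{r-\delta}+\|\eta'-1\|_{r-\delta}+\mu^{-1}|\beta-(2\omega-\alpha)|_*\lesssim\kappa.
\]
\end{Lem}

\noindent{\bf Proof.}
Write $u\equiv w$ if $[u-w]\lesssim\kappa q\mu^2$. Since $\|y'-\bar y'\|+\|y''-\bar y''\|\leq C\mu$ and $1/q\leq\kappa$, we have $x'y'd\equiv\phi$ and $\|x'y'd\|\lesssim\mu$. Thus Lemma \ref{Lem_move} applies to $(\id,\id,\id-\alpha)$ with $\ve=1$. We use the notation of its proof and expand \eqref{exact} to second order.

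Let $Q:=x'\bar y''d^2/2$, so that $[Q]\lesssim q\mu^2$. The derivatives of $x$ and $y$ up to third order have norms at most $C$, and $[d^3]\lesssim q^2\mu^3$. Hence Taylor's formula gives
\[
x'Z\equiv\phi+Q.
\]
By \eqref{difference} and \eqref{inverse}, $[z-d']+[z^2]\lesssim q^3\mu^2\leq\kappa q\mu$, and $(d^*)^2\equiv d^2$. Therefore
\begin{align*}
-y'Z^*&\equiv\frac{x'y'd}{1+z}-\frac12x''y'(d^*)^2
\equiv\phi-\phi d'-\frac12x''\bar y'd^2\\
&=\phi+Q-\frac12(\phi d)',
\end{align*}
where the last equality follows from $\phi d=x'\bar y'd^2$. Now $\Sy_\alpha u=\Sy_\omega(u(\cdot+\nu))$. We have $\phi(\cdot+\nu)\equiv\phi+\nu\phi'$, while $Q$ and $(\phi d)'$ are unchanged modulo $\equiv$ by this translation. Using $\Sy_0\phi=\Sy_\omega\phi=0$, we obtain
\[
R_1^+\equiv\Sy_0Q,\qquad R_2^+\equiv\Sy_\omega(Q+M'),\qquad M:=\phi\,(\nu-d/2).
\]
In particular $[R_1^+]+[R_2^+]\lesssim q\mu^2$.

For every $u$ we have $(\Sy_\omega u)_{jq}=(-1)^j(\Sy_0u)_{jq}$. So $Q$ cancels in $R^+_{2,jq}-(-1)^jR^+_{1,jq}$, and what remains are, up to sign, the coefficients of $\Pi\Sy_0M'$. As $\phi$ is odd and has period $2\pi/q$, estimate \eqref{key} gives
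\[
\Pi\Sy_0M'=\Big(\phi\,\big(2\nu-\tfrac12\Sy_0\Pi d\big)\Big)'\equiv0.
\]
This proves $D(R_1^+,R_2^+)\lesssim\kappa q\mu^2$.

Estimate \eqref{key} also gives $\langle d\rangle_r\leq C\kappa\mu$ and $|\alpha-d_0-(2\omega-\alpha)|_*=|2\nu-d_0|_*\leq C\kappa\mu$. Apply Lemma \ref{Lem_straight} with $\ve=C\kappa$, and take $\xi:=U$, $\eta:=W$, $\beta:=\beta^+$. By \eqref{transform} and \eqref{difference}, the new errors satisfy $[R_i-R_i^+]\lesssim\kappa[R_i^+]\lesssim\kappa q\mu^2$. The lemma follows.
\proofend

\subsection{Convergence of the algorithm}

\noindent{\bf Proof of Theorem \ref{Thm_twin}.}
Start with $A=\Lambda\cap J_{p/q}$. Put $\delta_n:=2^{-n}\delta_0$ and $r_{n+1}:=r_n-4\delta_n$. The $n$-th step will remove a set of measure at most $C\delta_n\mu$. Fix $\delta_0\leq r_0/16$ so that the sum of these bounds is at most $\mu/2$. Then $r_n\geq r_0/2$ for all $n$.

We construct triples $(\xi_n,\eta_n,\id-\beta_n)$, $n\geq1$, standard at width $r_n$, whose angles and errors satisfy
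\begin{equation}\label{induction}
|\beta_n-(2\omega-\alpha)|_*\leq\mu/8,\qquad D_{r_n}(R_1,R_2)\leq\ve_nq\mu^2.
\end{equation}
Lemma \ref{Lem_start} with $\delta=\delta_0$ provides the first one, with $\ve_1=C\kappa$.

Given the $n$-th triple, with curve $(x,y)$, take $\delta=\delta_n$. Lemma \ref{Lem_linear} gives $\psi$ with
\[
\Sy_0\psi=-R_1,\qquad\Sy_{\beta_n}\psi=-R_2,\qquad\|\psi\|\lesssim\ve_n\mu.
\]
Since the errors vanish at $0$ and $\pi$, the function $\psi$ vanishes at $0,\pi,\beta_n,\beta_n+\pi$. By \eqref{units}, \eqref{partial} and Lemma \ref{Lem_norms}(ii), (iv), the function $d:=\psi/(x'y')$ is analytic and $[d]\lesssim\ve_n\mu$. By Lemma \ref{Lem_move}, the errors of $(\xi_n,\eta_n,\id-\beta_n+d)$ have $[\cdot]$-norm $\lesssim\ve_n^2q\mu^2$. Apply Lemma \ref{Lem_straight} to $\id-\beta_n+d$, and put
\[
\xi_{n+1}:=\xi_n\circ U,\qquad\eta_{n+1}:=\eta_n\circ W,\qquad\beta_{n+1}:=\beta^+.
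\]
By \eqref{transform} and \eqref{difference}, we can take $\ve_{n+1}=C\delta_n^{-C}\ve_n^2$, and
\[
\|\xi_{n+1}'-\xi_n'\|_{r_{n+1}}+\|\eta_{n+1}'-\eta_n'\|_{r_{n+1}}+\mu^{-1}|\beta_{n+1}-\beta_n|_*\leq C\delta_n^{-C}\ve_n.
\]
None of these constants depends on $\kappa$, $p$ or $q$. If $\kappa$ is sufficiently small, then $\ve_n$ decays doubly exponentially and $\sum_n\delta_n^{-C}\ve_n=O(\kappa)$. So all smallness requirements hold, the triples remain standard, and \eqref{induction} is preserved.

Let $A_{p/q}$ be the set of parameters which are never removed. On this set the triples converge at width $r_0/2$ to a standard triple $(\xi,\eta,\id-\beta)$ with admissible $\beta$ and zero errors. Sum the last assertion of Lemma \ref{Lem_move} over all steps, including the initial one. At corresponding points, the limit curve $(\tf(\theta),\tg(\theta-\beta))$ and $\partial K_\alpha$ are at distance at most $Cq\mu$, and their curvatures differ by at most $Cq^2\mu\leq C/\log q$. Together with \eqref{units}, this gives (A.2) for large $q_0$. The bounds $\|\tf\|_{r_0/2},\|\tg\|_{r_0/2}\leq C$ and the bi-Lipschitz property of $\beta$ give (A.1) with $\beta$ as the parameter, with constants depending on $q$.

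Thus the limit curves bound a regular family $(L_b)$. The vanishing of the errors and \eqref{chords} show that $L_{\beta(\alpha)}$ and $K_\alpha$ have the same coordinate X-rays. They are different, because their rotation angles satisfy $\beta(\alpha)<\omega<\alpha$.
\proofend

\section{Determination for almost every direction}\label{Section_ae}

First we recall three known results. For a circle diffeomorphism $T$, regarded as a map of $\RR$, write $\operatorname{rot}(T):=\lim_{n\to\infty}T^n(0)/n$.

\begin{Thm}\label{Thm_DS}{\bf (Duffin and Schaeffer \cite{DufSch})}
Let $\varphi$ be Euler's function. Suppose that $\Psi:\NN\to[0,\infty)$ satisfies $\sum_q\Psi(q)=\infty$ and
\[
\limsup_{N\to\infty}\Big(\sum_{q\leq N}\Psi(q)\frac{\varphi(q)}q\Big)\Big/\sum_{q\leq N}\Psi(q)>0.
\]
Then for almost every $s\in\RR$ there are infinitely many coprime pairs $p,q$ with $|s-p/q|<\Psi(q)/q$.
\end{Thm}

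\begin{Thm}\label{Thm_HY}{\bf (Herman \cite{Her}, Yoccoz \cite{Yoc})}
Let $T$ be an analytic circle diffeomorphism with $\operatorname{rot}(T)=2\alpha$, where $\inf_{k\geq1}k^2|\sin k\alpha|>0$. Then there is an analytic circle diffeomorphism $h$ with $h(0)=0$ and $T\circ h=h(\cdot+2\alpha)$.
\end{Thm}

\begin{Thm}\label{Thm_Mat}{\bf (Matsumoto \cite[Theorem 1]{Mat})}
If $T$ is a $C^\infty$ circle diffeomorphism and $\operatorname{rot}(T)/(2\pi)$ is irrational, then
\[
\limsup_{s\to0}\frac{\operatorname{rot}(T+s)-\operatorname{rot}(T)}s\geq1.
\]
\end{Thm}

Next we treat regular families.

\begin{Pro}\label{Pro_family}
Let $(K_\alpha)_{\alpha\in\Lambda}$ be a regular family. For almost every $\alpha\in\Lambda$, each neighbourhood of $K_\alpha$ contains continuum many convex bodies $L$ with $F_L=F_{K_\alpha}$, infinitely many of which satisfy Condition (C.1).
\end{Pro}

\noindent{\bf Proof.}
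Call $\alpha$ \emph{good} if it lies in infinitely many of the sets $A_{p/q}$ of Theorem \ref{Thm_twin}. We claim that almost every $\alpha\in\Lambda$ is good. Otherwise, for some $N$, the set $B:=\Lambda\setminus\bigcup_{q\geq N}A_{p/q}$ has positive measure.

Let $\Psi(q):=\kappa/(\pi q\log q)$ for even $q$, and $\Psi(q):=0$ for odd $q$. The hypotheses of Theorem \ref{Thm_DS} hold by partial summation, because $\varphi(2m)\geq\varphi(m)$ and $\varphi(m)/m$ has mean value $6/\pi^2$. Hence we can choose a density point $\alpha_*$ of a measurable hull of $B$ such that $|\alpha_*-\pi p/q|<\mu$ for infinitely many reduced fractions with even $q$. For these, $J_{p/q}\subset[\alpha_*,\alpha_*+3\mu]$. So $B\cap J_{p/q}$ has measure greater than $\mu/2$ when $q$ is large. This contradicts Theorem \ref{Thm_twin}, and the claim is proved.

Now apply Theorem \ref{Thm_twin} to each of the regular families it produces, then to their descendants, and so on. We get countably many regular families, each indexed by a bi-Lipschitz image of a subset of $\Lambda$. Remove from $\Lambda$ the preimages of the parameters which are not good for these families. This removes a null set.

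For a remaining $\alpha$, let $\mathcal C$ consist of $K_\alpha$ and all its descendants. Every member of $\mathcal C$ satisfies Condition (C.1), has the conic function of $K_\alpha$, and is a limit of other members. All members lie in one rectangle and have the same area. By Blaschke's selection theorem, the closure of $\mathcal C$ is a compact set of convex bodies without isolated points. Each of its non-empty open subsets therefore has the cardinality of the continuum. Since $F_L(x,y)$ depends continuously on the convex body $L$, all these bodies have the same conic function.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_main}.}
We may assume that $v_1$ is vertical and $v_2=(1,t)$, $t\in\RR$. Let $P=(P_1,P_2)$ be a regular analytic $2\pi$-periodic counterclockwise parametrization of $\partial K$, with $P(0)$ the rightmost point. In this parameter the map $T$ becomes a circle diffeomorphism $T_t$, which we normalize by $\id<T_t<\id+2\pi$.

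The angle of the line through $P(s)$ and $P(s')$ is analytic in $(s,s')$, also on the diagonal, and by Condition (C.1) both of its partial derivatives are positive. By the implicit function theorem, $T_t(s)$ is analytic in $(s,t)$ and $\partial_tT_t>0$. So the rotation angle $\alpha(t)=\operatorname{rot}(T_t)/2$ is continuous and non-decreasing. It maps $\RR$ onto $(0,\pi)$, because $T_t$ tends to $\id$ as $t\to-\infty$ and to $\id+2\pi$ as $t\to\infty$.

\smallskip
\emph{Rational rotation numbers.} We argue as in \cite[Lemma 2.7]{DWZ}. For $m\in\NN$ and $l\in\ZZ$ we have $\partial_tT_t^m>0$, so the set $\{(s,t):T_t^m(s)=s+2\pi l\}$ is locally the graph of an analytic function $t=\tau(s)$. On it, $(T_t^m)'(s)=1$ exactly when $\tau'(s)=0$. By Sard's theorem, Condition (C.3) holds for almost every $t$. Part (i) follows from Theorem \ref{Thm_rational}.

\smallskip
\emph{Reduction to regular families.} For $N\in\NN$, let $G_N$ be the set of $t\in[-N,N]$ with the following two properties. First, $k^2|\sin k\alpha(t)|\geq1/N$ for all $k\geq1$. Second, the conjugacy $h_t$ of Theorem \ref{Thm_HY} and its inverse extend holomorphically to $|\operatorname{Im}\theta|<1/N$, with derivatives bounded by $N$. By that theorem, $\bigcup_N\alpha(G_N)$ has full measure in $(0,\pi)$.

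Let $t\in G_N$ and $\alpha=\alpha(t)$, and parametrize $\partial K$ by $P\circ h_t$. By \eqref{reverse}, $\sigma_1(\theta)+\theta$ is invariant under the irrational rotation by $2\alpha$, so it is constant. As $\sigma_1(0)=0$, we get $\sigma_1(\theta)=-\theta$ and $\sigma_2(\theta)=2\alpha-\theta$. Hence the functions
\[
f:=P_1\circ h_t,\qquad g:=(P_2-tP_1)\circ h_t(\cdot+\alpha)
\]
are even. They represent in the form \eqref{normalform} the image of $K$ under the shear $(x,y)\mapsto(x,y-tx)$, which turns $v_1,v_2$ into the coordinate directions. By the orientation, $f$ and $g$ have their maxima at $0$. Assumption (A.2) holds uniformly on $G_N$, since the critical points of $P_1$ and $P_2-tP_1$ are non-degenerate and $1/N\leq h_t'\leq N$.

To check (A.1), let $t<t'$ belong to $G_N$, and put $\alpha':=\alpha(t')$ and $\id+u:=h_t^{-1}\circ h_{t'}$. Then
\[
u(\theta+2\alpha')-u(\theta)+2(\alpha'-\alpha)
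=h_t^{-1}\big(T_{t'}(h_{t'}(\theta))\big)-h_t^{-1}\big(T_t(h_{t'}(\theta))\big).
\]
The right-hand side is $O(t'-t)$ on a strip, and it is at least $c(t'-t)$ on $\RR$. Here the strip and the constants depend only on $K$ and $N$. Taking means shows that $\alpha$ is bi-Lipschitz on $G_N$. Comparing the other Fourier coefficients, and using $|\sin k\alpha'|\geq1/(Nk^2)$ and $u(0)=0$, gives $u=O(t'-t)$ on a smaller strip. Thus $h_{t'}-h_t=O(\alpha'-\alpha)$ on a fixed strip, and (A.1) follows. So the sheared bodies form a regular family indexed by $\alpha(G_N)$.

\smallskip
\emph{Irrational rotation numbers.} By Proposition \ref{Pro_family}, there is a Borel null set $\mathcal Z$ of irrational multiples of $\pi$ such that the conclusion of (ii) holds whenever $\alpha(t)/\pi$ is irrational and $\alpha(t)\notin\mathcal Z$. For each $t$ there is $c>0$ with $(T_{t+s}-T_t)/s\geq c$ for small $s\neq0$. By the monotonicity of $\operatorname{rot}$ and Theorem \ref{Thm_Mat}, the derivative $\dd\alpha/\dd t$ is positive at every point of $\alpha^{-1}(\mathcal Z)$ where it exists. On the other hand, since $\alpha$ is continuous and monotone, this derivative exists almost everywhere, and its integral over $\alpha^{-1}(\mathcal Z)$ is at most the measure of $\mathcal Z$. Hence $\alpha^{-1}(\mathcal Z)$ is a null set, which proves (ii).

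Finally, some $\alpha(G_N)$ has positive measure, and $\alpha$ is Lipschitz on $G_N$. So $G_N$ has positive measure, and Condition (C.2) fails on it.
\proofend

\end{document}
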